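# Pair-balanced sequence designs that are asymptotically orthogonal under every numbering of the components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments with quantitative-sequence factors, the orthogonality of the sequence design is measured by its average absolute column correlation. This quantity depends on the arbitrary numbers given to the components. We study its largest value over all numberings, for designs with $n=km$ runs formed by $k$ Latin squares of order $m$. This value is always at least $1/(160\sqrt n)$, and it is at least $3/(4k)-1/(m-1)$ for the existing designs based on good lattice point sets and Williams squares. Suppose that $k\le m$ and $m=sp$, where $p\equiv1\pmod 4$ is a prime and $s<p$ is a multiple of 4. We give a randomized construction of exactly pair-balanced designs for which the value is $\mathcal O(1/(s\sqrt k))$ with probability at least $1-1/m$. When $s/p$ is bounded away from zero, this is the optimal order $n^{-1/2}$, even for a single Latin square. The designs are also asymptotically maximin in Hamming distance and can be marginally coupled with Latin hypercube designs.

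## 1 Introduction

In combination drug therapy, chemical pretreatment and job scheduling, the response depends on the amounts of several components and on the order in which they are applied. Wang, Liu and Xiao (2025) constructed quantitative-sequence (QS) designs $D=(X,O)$ for such experiments. Here $X$ lists the amounts, and each of the $n$ rows of $O$ is an ordering of the $m$ components. They required $O$ to be pair-balanced, space-filling and nearly orthogonal. To measure orthogonality, they numbered the components $1,\ldots,m$ and computed the average absolute correlation $r_{ave}$ between the columns of $O$. For $m+1$ an odd prime they obtained $r_{ave}=\mathcal O(1/m)$, which is the best possible order.

The components are qualitative, however, and their numbers are only names. Suppose that the drug given in position $u$ acts through an attribute $f$, such as its potency, so that the mean response contains a term $\sum_u\beta_uf(o_u)$. The relevant correlations are then those of the scores $f$, which need not be related to the serial numbers. The difference can be large. For the design with $n=m=58$, Wang, Liu and Xiao report $r_{ave}=0.018$. Proposition 1 below shows that the same runs have $r_{ave}>0.74$ after the components are renumbered. This leads to the following question.

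*Can a pair-balanced design with as few as $m$ runs be nearly orthogonal under every numbering, and how small can the worst correlation be?*

To our knowledge, this question has not been studied. The component orthogonal arrays of Yang, Sun and Xu (2021) have the same small correlations under every numbering, but they need at least $m(m-1)$ runs. Pair-balanced Latin squares, also called row-complete, exist for all even orders (Williams, 1949) and all composite orders (Higham, 1998), but these existence results do not address correlations. Linial and Luria (2016), Kwan and Sudakov (2018), and Eberhard, Manners and Mrazović (2023) studied notions of quasirandomness for Latin squares that do not depend on the labels. They did not impose pair balance.

The best answer for $n=m$ that we can assemble from the literature uses groups. If a group of order $m$ has no nontrivial representation of dimension below $d$, the mixing inequality of Gowers (2008) gives $r_{ave}\le d^{-1/2}$ for every numbering of its multiplication table. By Müyesser and Pokrovskiy (2022), the table of every large nonabelian group can be made pair-balanced by reordering its columns. The groups $PSL(2,\cdot)$ then give the rate $m^{-1/6}$. Since $d<\sqrt m$, this argument cannot go below $m^{-1/4}$ for any group.

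In this paper we show that no design made of $k$ Latin squares can improve on the order $n^{-1/2}$, where $n=km$. We then attain this order with pair-balanced designs for every $k\le m$, provided that $m=sp$, where $p\equiv1\pmod4$ is a prime, $s<p$ is a multiple of 4, and $s/p$ is bounded away from zero. The main ingredient is a pair-balanced Latin square containing $p(p-3)$ subsquares of order $s$ that can be randomized independently without disturbing the balance.

Section 2 introduces the criterion and gives the lower bounds. Section 3 constructs the designs with $n=m$, and Section 4 treats $n=km$. Section 5 discusses limitations and open problems. All proofs are in the Appendix.

## 2 Optimality criteria for the sequence design O

### 2.1 Orthogonality under every numbering

Let $O=(o_{iu})$ be an $n\times m$ sequence design, $m\ge2$. It is *pair-balanced* if every ordered pair of distinct components occupies two consecutive positions equally often. Its Hamming distance $d_H(O)$ is the least number of positions in which two runs differ.

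A QS design $D=(X,O)$ is *marginally coupled* (Deng, Hung and Lin, 2015) if $X$ is a Latin hypercube design (LHD) and, for each component and each position, the runs with that component in that position form a smaller LHD after level collapsing. For $n=km$, the design $O$ has such a partner $X$ exactly when its rows can be divided into $k$ Latin squares (Wang, Liu and Xiao, 2025, Lemma 4). Denote this class of sequence designs by $\mathcal L(k,m)$.

A *numbering* $\sigma$ is a bijection from the components to $\{1,\ldots,m\}$. Let $r_{uv}$ be the correlation between columns $u$ and $v$ of the numerical matrix $\sigma(O)$, and define

$$r_{ave}(\sigma(O))=\frac{1}{m(m-1)}\sum_{u\ne v}|r_{uv}|,\qquad r^*(O)=\max_\sigma r_{ave}(\sigma(O)).$$

Unlike $r_{ave}$, the criterion $r^*$ is unchanged by a level permutation of $O$.

Our constructions control a stronger quantity. A *contrast* is a real function on the components whose values sum to zero. Let $\mathcal F$ be the set of contrasts with values in $[-1,1]$, and let $f(O)$ be the matrix with entries $f(o_{iu})$. Define

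$$R(f,g)=f(O)^{T}g(O),\qquad \Delta(O)=\max_{f,g\in\mathcal F}\ \frac{1}{n\,m(m-1)}\sum_{u\ne v}|R_{uv}(f,g)|.$$

For sets $S,T$ of components, let $N_{uv}(S,T)$ count the runs with $o_{iu}\in S$ and $o_{iv}\in T$.

**Lemma 1.** *Let $O\in\mathcal L(k,m)$. Then $r^*(O)\le3\Delta(O)$, and for all sets $S,T$ of components,*

$$\frac1{m(m-1)}\sum_{u\ne v}\left|\frac{N_{uv}(S,T)}{n}-\frac{|S||T|}{m^2}\right|\le\Delta(O).$$

Thus a small $\Delta(O)$ also gives approximate combinatorial orthogonality. However the components are divided into a fixed number of equal classes, the collapsed design is close to an orthogonal array of strength two, on average over pairs of columns.

### 2.2 Lower bounds

**Theorem 1.** *For every $k\ge1$ and every $O\in\mathcal L(k,m)$,*

$$r^*(O)\ \ge\ \frac1{m!}\sum_\sigma r_{ave}(\sigma(O))\ \ge\ \max\left\{\frac1{160\sqrt n},\ \frac1{m-1}\right\}.$$

For $k=o(m)$, a correlation of order $1/m$ therefore cannot hold even on average over the numberings. Designs built from cyclic groups obey a much stronger bound.

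**Proposition 1.** *Let $m$ be even and $O\in\mathcal L(k,m)$. Suppose that one of its Latin squares is the table of the cyclic group of order $m$, up to row, column and level permutations. Then*

$$r^*(O)\ \ge\ \frac1{m-1}\left\{\frac{3m^3}{4k(m^2-1)}-1\right\}\ \ge\ \frac3{4k}-\frac1{m-1}.$$

Proposition 1 covers the leave-one-out good lattice point designs, with or without the Williams transformation, since they are level permutations of the multiplication table modulo a prime. It also covers the level-permuted Williams squares, and the designs with $n=km$ that Wang, Liu and Xiao (2025) build from either kind.

**Example 1.** The design $O$ below is from Example 2 of Wang, Liu and Xiao (2025) and has $r_{ave}=0.2$. Renaming the components $4,6,3,5,1,2$ as $1,2,3,4,5,6$ gives $O'$.

$$O=\begin{pmatrix}4&6&5&3&2&1\\6&3&1&4&5&2\\5&1&6&2&4&3\\3&4&2&6&1&5\\2&5&4&1&3&6\\1&2&3&5&6&4\end{pmatrix},\qquad O'=\begin{pmatrix}1&2&4&3&6&5\\2&3&5&1&4&6\\4&5&2&6&1&3\\3&1&6&2&5&4\\6&4&1&5&3&2\\5&6&3&4&2&1\end{pmatrix}.$$

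The correlations of the first column of $O'$ with the others are $(23,-25,23,-25,-31)/35$, and every column has the same five values. Hence $r_{ave}(O')=127/175\approx0.726$, which equals the first bound in Proposition 1.

## 3 Sequence design of run size n = m

From now on we assume that

$$m=sp,\qquad p\equiv1\ (\mathrm{mod}\ 4)\text{ is a prime},\qquad s\equiv0\ (\mathrm{mod}\ 4),\qquad 4\le s<p. \tag{1}$$

### 3.1 Three ingredients

Let $A=\{\pm1,\ldots,\pm s/2\}$. Its elements are distinct and nonzero modulo $p$. We take the components to be the pairs $(a,z)\in A\times\mathbb Z_p$, and call $a$ the *type* of $(a,z)$.

The first ingredient is the family of *cells*

$$P(c,b)=\{(a,\,c+ab):a\in A\},\qquad c,b\in\mathbb Z_p.$$

For fixed $c$, and also for fixed $b$, the $p$ cells partition the components. Two components of different types lie together in exactly one cell, and two components of the same type never do. This array of cells is a Trojan square (Darby and Gilbert, 1958; Bailey, 1992).

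The second ingredient is the square of Williams (1949), which we use to fill each cell. Let $(h_1,\ldots,h_s)=(0,-1,1,-2,2,\ldots,-s/2)$ in $\mathbb Z_s$, so that $h_{t+1}-h_t=(-1)^tt$. These differences take every nonzero value once. For a bijection $\pi:\mathbb Z_s\to A$, put

$$M_\pi(a,t)=\pi(\pi^{-1}(a)+h_t),\qquad \iota_\pi(a)=\pi(\pi^{-1}(a)+s/2).$$

Then $M_\pi$ is a pair-balanced Latin square on $A$, and its row $a$ begins with $a$ and ends with $\iota_\pi(a)$. The pairs in its two middle columns are the pairs $(a',\iota_\pi(a'))$, $a'\in A$.

Listing a bijection by its values at $0,\ldots,s-1$, with a semicolon at the midpoint, let

$$\begin{aligned}
\pi_0&=(1,2,\ldots,s/2;\ -1,-2,\ldots,-s/2),\\
\pi_1&=(1,-1,3,-3,\ldots;\ 2,-2,4,-4,\ldots),\\
\pi_2&=(1,-1,3,-3,\ldots;\ -2,2,-4,4,\ldots).
\end{aligned}$$

A *signed permutation* is a permutation $\rho$ of $A$ with $\rho(-a)=-\rho(a)$ for all $a$. For every signed permutation $\rho$,

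$$\iota_{\rho\circ\pi_0}(a)=-a,\qquad \iota_{\pi_2}(\iota_{\pi_1}(a))=-a. \tag{2}$$

The third ingredient is the order in which a run visits the cells. Let $q=(p-1)/2$, which is even, and define $b_0,\ldots,b_p\in\mathbb Z_p$ by

$$(b_0,\ldots,b_q)=(0,\ q,\ 1,\ q-1,\ \ldots,\ q/2),\qquad b_{p-j}=b_j-q\quad(0\le j\le q).$$

The first half is the familiar graceful labelling of a path.

**Lemma 2.** *We have $b_0=b_{p-1}=0$ and $b_{q+1}=-b_q$. The terms $b_j$ with $j\ne0,p-1$ take each nonzero value in $\mathbb Z_p$ once. So do the differences $b_{j+1}-b_j$ with $0\le j<p$ and $j\ne q$.*

The repeated zero is deliberate. The nonzero residues sum to zero, so no ordering of $\mathbb Z_p$ has distinct consecutive differences. We avoid this obstruction by cutting the squares on the cells $P(c,0)$ in half. The adjacent pairs lost in the cut are recovered at the step from $b_q$ to $-b_q$.

### 3.2 The construction

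Let $J=\{3,\ldots,p-2\}\cup\{p\}$. The runs are indexed by $(c,a)\in\mathbb Z_p\times A$, and each consists of *segments* $0,1,\ldots,p$. Segments $0$ and $p-1$ have length $s/2$, and the others have length $s$.

**Step 1.** For each $c\in\mathbb Z_p$ and $j\in J$, choose a signed permutation $\rho_{cj}$ and let $\pi_{cj}=\rho_{cj}\circ\pi_0$. Let $\pi_{c1}=\pi_1$ and $\pi_{c2}=\pi_2$.

**Step 2.** Fill run $(c,a)$ with types. Segments $0$ and $p-1$ are the first and second halves of row $a$ of $M_{\pi_0}$. Every other segment $j$ is the row of $M_{\pi_{cj}}$ that begins with the last type of segment $j-1$, except that segment $q+1$ begins with the negative of that type.

**Step 3.** Replace each type $a'$ in segment $j$ of run $(c,a)$ by the component $(a',c+a'b_j)$. Denote the resulting $m\times m$ design by $L$.

**Theorem 2.** *Assume (1). For every choice of the signed permutations, $L$ is a Latin square in which each ordered pair of distinct components is adjacent exactly once. In particular, $L$ is pair-balanced and $d_H(L)=m$.*

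**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Assume (1), and choose the $\rho_{cj}$ independently and uniformly. With probability at least $1-1/m$,*

$$r^*(L)\le3\Delta(L)\le\frac{C_0}{s}=C_0\sqrt{\frac ps}\cdot\frac1{\sqrt m}.$$

For instance, every prime $p\equiv1\pmod4$ gives a pair-balanced Latin square of order $m=p(p-1)$ with $r_{ave}=\mathcal O(m^{-1/2})$ under all $m!$ numberings at once. By Theorem 1, no Latin square has a smaller order of $r^*$, whether or not it is pair-balanced.

**Example 2.** Let $p=5$ and $s=4$, so that $m=20$, $(b_0,\ldots,b_5)=(0,2,1,-1,0,-2)$ and $J=\{3,5\}$. To show the structure, take every $\rho_{cj}$ to be the identity. Write the component $(a,z)$ as the two digits $az$, each reduced modulo 5. Table 1 gives the four runs with $c=0$. The other sixteen are obtained by adding $c=1,\ldots,4$ to every second digit, modulo 5.

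**Table 1.** Four runs of the design with $n=m=20$.

| $a$ | Segment 0 | Segment 1 | Segment 2 | Segment 3 | Segment 4 | Segment 5 |
|---|---|---|---|---|---|---|
| $1$ | 10 30 | 31 24 12 43 | 44 11 33 22 | 32 41 14 23 | 20 40 | 42 21 34 13 |
| $2$ | 20 10 | 12 31 43 24 | 22 33 11 44 | 14 32 23 41 | 40 30 | 34 42 13 21 |
| $-1$ | 40 20 | 24 43 31 12 | 11 22 44 33 | 23 14 41 32 | 30 10 | 13 34 21 42 |
| $-2$ | 30 40 | 43 12 24 31 | 33 44 22 11 | 41 23 32 14 | 10 20 | 21 13 42 34 |

The type is preserved across every boundary except the one between segments 2 and 3. Other choices of the $\rho_{cj}$ alter only the interiors of segments 3 and 5.

## 4 QS design of run size n = km

For larger run sizes we add one step.

**Step 4.** Construct $L_1,\ldots,L_k$ independently as in Theorem 3. Independently of these, draw independent uniform permutations $\tau_1,\ldots,\tau_k$ of the components. Let $O_l=\tau_l(L_l)$ and $O=(O_1^T,\ldots,O_k^T)^T$.

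For the quantitative part, take any $n\times m$ LHD $X$ in which every column gives the runs of each $O_l$ one of the level sets $\{im+1,\ldots,(i+1)m\}$, $0\le i<k$. The quantitative designs in Section 4 of Wang, Liu and Xiao (2025) have this form. Whenever they are available for the given $m$, they can be used unchanged.

**Theorem 4.** *Assume (1) and $1\le k\le m$. The QS design $D=(X,O)$ always has the following properties:*

*(i) $O$ is pair-balanced, with each ordered pair of distinct components adjacent $k$ times;*

*(ii) $D$ is marginally coupled.*

*With probability at least $1-1/m$, it also has the following properties:*

*(iii) $d_H(O)\ge m-\lambda$, where $\lambda=\mathcal O(\log m/\log\log m)$ is the least integer with $(\lambda+1)!\ge m^5$;*

*(iv) for an absolute constant $C_0$,*

$$r^*(O)\le3\Delta(O)\le\frac{C_0}{s\sqrt k}=C_0\sqrt{\frac ps}\cdot\frac1{\sqrt n}.$$

The designs are therefore asymptotically orthogonal under every numbering whenever $s\sqrt k\to\infty$. Combining Theorems 1 and 4 gives the optimal order.

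**Corollary 1.** *Fix $0<\delta<1$. Assume (1), $s\ge\delta p$ and $1\le k\le m$. Then*

$$\frac1{160\sqrt n}\ \le\ \min_O r^*(O)\ \le\ \frac{C_0}{\sqrt{\delta n}},$$

*where the minimum may be taken over all of $\mathcal L(k,m)$ or only over its pair-balanced members.*

In this range, exact pair balance costs at most a constant factor. By the prime number theorem for arithmetic progressions, the number of $m\le x$ covered by Corollary 1 has order $x/\log x$, as does the number of $m\le x$ with $m+1$ prime. Table 2 compares the available designs.

**Table 2.** Worst-case correlations of pair-balanced sequence designs.

| Design | Run size | $r^*(O)$ |
|---|---|---|
| Good lattice point or Williams squares, $m$ even | $km$ | at least $3/(4k)-1/(m-1)$ |
| Tables of the groups $PSL(2,\cdot)$ | $m$ | $\mathcal O(m^{-1/6})$ |
| Component orthogonal arrays | at least $m(m-1)$ | $1/(m-1)$ |
| Theorem 4, with (1) and $s\ge\delta p$ | $km$, $k\le m$ | order $(km)^{-1/2}$ |

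## 5 Discussion

We have determined the optimal order of the worst-case column correlation for the sizes in Corollary 1. The same designs control all bounded scores and all groupings of the components, through Lemma 1.

The results are asymptotic. We have not computed $C_0$ or run simulations, and we make no claim of improvement for small $m$. If the numbering represents a known attribute and no other attribute matters, the designs of Wang, Liu and Xiao (2025) for prime $m+1$ have the better guarantee $\mathcal O(1/m)$. For $k\ge2$, their bound $d_H\ge m-3$ is also stronger than Theorem 4(iii).

Several questions remain open. We do not know whether pair-balanced designs attain the order $n^{-1/2}$ for every even $m$, or what the best constant is. It would be useful to replace the random choices by explicit ones. Finally, one may ask whether a single pair-balanced Latin square can have $r_{ave}=\mathcal O(1/m)$ under one numbering and $\mathcal O(m^{-1/2})$ under all the others.

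## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms of a matrix. The letter $C$ denotes absolute constants that may change from line to line.

For a numbering $\sigma$, put $f_\sigma=(2\sigma-m-1)/(m-1)\in\mathcal F$. Every column of $O\in\mathcal L(k,m)$ contains each component $k$ times, so

$$\|f_\sigma\|^2=\frac{m(m+1)}{3(m-1)}\ge\frac m3,\qquad r_{uv}=\frac{R_{uv}(f_\sigma,f_\sigma)}{k\|f_\sigma\|^2}. \tag{3}$$

**Proof of Lemma 1.** The first claim follows from (3). For the second, take $f=1_S-|S|/m$ and $g=1_T-|T|/m$. Both lie in $\mathcal F$, and $R_{uv}(f,g)=N_{uv}(S,T)-n|S||T|/m^2$. ∎

**Proof of Theorem 1.** The rows of $f_\sigma(O)$ sum to zero, so $\sum_{v\ne u}r_{uv}=-1$ for each $u$. Hence $r_{ave}\ge1/(m-1)$ for every numbering. This also gives the bound $1/(160\sqrt n)$ if $m<12$, or if $k>(m-1)/4$, since in the latter case $m-1<2\sqrt n$. So assume $m\ge12$ and $k\le(m-1)/4$, and fix $u\ne v$.

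For distinct components $x,y$, let $W(x,y)$ count the runs with $\{o_{iu},o_{iv}\}=\{x,y\}$, and let $\tilde W(x,y)=W(x,y)-2k/(m-1)$. Then $\sum_{y\ne x}\tilde W(x,y)=0$ for every $x$. The $W(x,y)$ are integers whose sum over unordered pairs is $n$, so

$$w^2:=\sum_{\{x,y\}}\tilde W(x,y)^2=\sum_{\{x,y\}}W(x,y)^2-\frac{2k^2m}{m-1}\ge n\left(1-\frac{2k}{m-1}\right)\ge\frac n2 .$$

Let $\sigma$ be uniform. Let $\mu_1,\ldots,\mu_{\lfloor m/2\rfloor}$ be the positive values of $f_\sigma$, and let $x_i,y_i$ be the components with scores $\mu_i,-\mu_i$. Multiply the scores of $x_i$ and $y_i$ by a uniform sign $\epsilon_i$, independently for each $i$. The resulting numbering is again uniform, and for it

$$R_{uv}=R_0+\sum_{i<j}\epsilon_i\epsilon_j\mu_i\mu_jd_{ij},$$

where $R_0$ does not depend on the signs and

$$d_{ij}=\tilde W(x_i,x_j)+\tilde W(y_i,y_j)-\tilde W(x_i,y_j)-\tilde W(y_i,x_j).$$

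Bonami's inequality states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ for every polynomial $Z$ of degree at most two in independent uniform signs (O'Donnell, 2014, Chapter 9). With Hölder's inequality it gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{1/2}/9$. Therefore

$$\mathbb E|R_{uv}|\ge\tfrac19\,\mathbb E\sqrt\Lambda,\qquad \Lambda=\sum_{i<j}\mu_i^2\mu_j^2d_{ij}^2 .$$

Each pair of components occurs in at most one $d_{ij}$, so $\Lambda\le4w^2$ and $\sqrt\Lambda\ge\Lambda/(2w)$.

For uniformly chosen distinct components $x,y,x',y'$, put

$$\alpha=\mathbb E\,\tilde W(x,y)^2,\qquad \beta=\mathbb E\,\tilde W(x,y)\tilde W(x,y'),\qquad\gamma=\mathbb E\,\tilde W(x,y)\tilde W(x',y').$$

The zero row sums of $\tilde W$ give $\beta=-\alpha/(m-2)\le0$ and $\gamma=-2\beta/(m-3)\ge0$. Thus

$$\mathbb Ed_{ij}^2=4\alpha-8\beta+4\gamma\ge4\alpha\ge8w^2/m^2.$$

Let $\xi=\sum_i\mu_i^2=\|f_\sigma\|^2/2\ge m/6\ge2$. Then $\sum_{i<j}\mu_i^2\mu_j^2\ge(\xi^2-\xi)/2\ge\xi^2/4$, and so $\mathbb E\sqrt\Lambda\ge\xi^2w/m^2$. By (3),

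$$\mathbb E|r_{uv}|\ge\frac{\xi^2w}{9m^2\cdot2k\xi}\ge\frac{w}{108\,n}\ge\frac1{108\sqrt{2n}}>\frac1{160\sqrt n}.$$

Averaging over $u\neq v$ completes the proof. ∎

**Proof of Proposition 1.** Identify the components with $\mathbb Z_m$ so that the given square has entries $x_i+y_u$. Let $\sigma$ give the numbers $1,\ldots,m/2$ to the odd elements, and let $\epsilon_u=(-1)^{y_u}$. For each of the $m$ runs in this square,

$$\Big|\sum_u\epsilon_uf_\sigma(o_{iu})\Big|=\sum_x|f_\sigma(x)|=\frac{m^2}{2(m-1)}.$$

By (3),

$$\sum_{u,v}|r_{uv}|\ge\sum_{u,v}\epsilon_u\epsilon_vr_{uv}=\frac{\|f_\sigma(O)\epsilon\|^2}{k\|f_\sigma\|^2}\ge\frac{3m^4}{4k(m^2-1)}.$$

Subtract the $m$ diagonal terms and divide by $m(m-1)$. ∎

**Proof of Lemma 2.** The terms $b_0,\ldots,b_q$ are $0,\ldots,q$ in some order, and their differences are $q,-(q-1),\ldots,2,-1$. The terms $b_{q+1},\ldots,b_p$ are $-q,\ldots,0$ in some order. Their differences are the negatives of the former ones, because $b_{p-j}-b_{p-j-1}=b_j-b_{j+1}$. Finally, $b_{p-1}=b_1-q=0$ and $b_{q+1}=b_q-q=-q/2$. ∎

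**Proof of Theorem 2.** Fix $c$. Every column of a square $M_\pi$ is a permutation of $A$. By induction on $j$, the $s$ runs $(c,a)$ use each row, or half row, of the relevant square exactly once in segment $j$. In any column of segment $j$, these runs therefore contain each element of $P(c,b_j)$ once. Taking the union over $c$ shows that each column of $L$ contains every component once. By Lemma 2, run $(c,a)$ contains all of $P(c,b)$ for every $b$, with $P(c,0)$ divided between segments $0$ and $p-1$. Hence $L$ is a Latin square.

Suppose that segment $0$ of a run ends with type $a'$. By (2), segment $2$ ends with $-a'$. Each of the $p-4$ segments $3,\ldots,p-2$ changes the sign once more, and so does the entry into segment $q+1$. Since $p-3$ is even, segment $p-2$ ends with $-a'$. Segment $p-1$ begins with $\iota_{\pi_0}(a')=-a'$. Thus the type is preserved at every boundary between segments $j$ and $j+1$ with $j\ne q$.

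Such a boundary contains each pair $\big((a,c+ab_j),(a,c+ab_{j+1})\big)$, $a\in A$, $c\in\mathbb Z_p$, once. Given $a$ and $z\ne z'$, Lemma 2 gives a unique $j\ne q$ with $a(b_{j+1}-b_j)=z'-z$, and then $c$ is determined. These boundaries therefore cover each ordered pair of distinct components of the same type exactly once.

Two components of different types lie in a unique cell. Since the squares $M_\pi$ are pair-balanced, each such ordered pair is adjacent exactly once inside a segment. The only exceptions are the pairs lost by cutting $M_{\pi_0}$, which are $\big((a,z),(-a,z)\big)$ for $a\in A$ and $z\in\mathbb Z_p$. Since $b_{q+1}=-b_q$, the boundary between segments $q$ and $q+1$ consists of the pairs $\big((a,c+ab_q),(-a,c+ab_q)\big)$. These are the lost pairs, each taken once. ∎

The proofs of Theorems 3 and 4 use four lemmas. The first is a form of Talagrand's (1995) inequality for random permutations, as extended by McDiarmid (2002) and Luczak and McDiarmid (2003).

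**Lemma 3** (Samson, 2017, Corollary 1.2(b)). *Let $G$ be a direct product of symmetric groups and groups of signed permutations, acting on the disjoint union $\Omega$ of their ground sets. Let $Z:G\to\mathbb R$. Suppose that for each $\omega\in G$ there are weights $w_x(\omega)\ge0$ with $\sum_{x\in\Omega}w_x(\omega)^2\le\kappa^2$ and*

$$Z(\omega)-Z(\omega')\le\sum_{x:\ \omega(x)\ne\omega'(x)}w_x(\omega)\qquad\text{for all }\omega'\in G. \tag{4}$$

*Then, for uniform $\omega$ and $t>0$, we have $\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\{-t^2/(40\kappa^2)\}$.*

Samson's statement is for $\ell$-local groups, with $4(\ell-1)^2+4$ in place of 40. The group $G$ is 4-local: if $\omega(x)=y\neq x$, then either $(x\ y)$ or $(x\ y)(-x\ {-y})$ belongs to $G$ and moves only points that $\omega$ moves. We use two consequences:

$$\operatorname{Var}Z\le C\kappa^2,\qquad \Pr\{Z>(\mathbb EZ^2)^{1/2}+C\kappa\sqrt m\}\le e^{-4m}. \tag{5}$$

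For $j\in J$, call the $s\times s$ subarray formed by segment $j$ of the runs $(c,a)$, $a\in A$, a *free block*. By (2), the first and last types of every segment are nonrandom. Hence $\rho_{cj}$ affects only its own block, and we may index the rows of that block by their first types. In particular, different segments of $L$ are independent.

**Lemma 4.** *For the random square $L$ and every contrast $f$, we have $\|\mathbb Ef(L)\|_F^2\le13p\|f\|^2$.*

*Proof.* The columns in segments $0,1,2,p-1$, together with the first and last columns of the other segments, are nonrandom. There are $3s+2(p-3)\le5p$ of them, and each contributes $\|f\|^2$.

Consider a free block on the cell $P$. Let $f_a$ be the value of $f$ at the element of $P$ of type $a$, and let $\Sigma_P=\sum_af_a$. In each of the $s-2$ interior columns, the type in row $a$ is uniform on $A\setminus\{a,-a\}$. The interior of the block therefore contributes

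$$\frac1{s-2}\sum_{a\in A}(\Sigma_P-f_a-f_{-a})^2\le\frac2{s-2}\Big(s\Sigma_P^2+4\sum_{a\in A}f_a^2\Big).$$

Different free blocks use different cells. Each component lies in $p$ cells, and two components of different types lie in one common cell. Summing over all cells, and using that $f$ is a contrast, gives

$$\sum_P\Sigma_P^2=p\|f\|^2-\sum_{a\in A}\Big(\sum_zf(a,z)\Big)^2\le p\|f\|^2.$$

The interiors thus contribute at most $2(s+4)(s-2)^{-1}p\|f\|^2\le8p\|f\|^2$ in total. ∎

For the design of Step 4, write

$$U_f=\mathbb E\{f(O)\mid\tau_1,\ldots,\tau_k\},\qquad V_f=f(O)-U_f.$$

For a set $B$ of segments, a superscript $B$ keeps only the columns in those segments.

**Lemma 5.** *Fix $\tau_1,\ldots,\tau_k$, a contrast $f\in\mathcal F$, a set $B$ of segments and a matrix $H$ with $n$ rows. With probability at least $1-e^{-4m}$,*

$$\|H^TV_f^B\|_F\le C\big(\sqrt m\,\|H\|_F+\sqrt{ms}\,\|H\|_{op}\big).$$

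*Proof.* Let $Y$ be an $n\times m$ matrix with at most $\nu$ nonzero columns in each segment. We first show that the entrywise inner product $\langle Y,V_f\rangle$, as a function of the signed permutations, satisfies (4) with $\kappa^2=16\nu\|Y\|_F^2$.

Consider one free block, with bijection $\pi=\rho\circ\pi_0$. Its entry in row $\pi(i)$ and column $t$ has type $\pi(i+h_t)$. If $\pi$ is replaced by $\pi'$, this entry can change only if $\pi'$ differs from $\pi$ at $i$ or at $i+h_t$, and its score changes by at most 2. So (4) holds if the point $\pi_0(i)$ of this block is given the weight

$$w_i=2\sum_{t=1}^s\big\{|Y(\pi(i),t)|+|Y(\pi(i-h_t),t)|\big\}.$$

By the Cauchy–Schwarz inequality, $\sum_iw_i^2$ is at most $16\nu$ times the sum of squares of $Y$ over the block. Summing over the blocks proves the claim.

Let $Z=\|H^TV_f^B\|_F$. Each entry of $H^TV_f^B$ has mean zero and has the form $\langle Y,V_f\rangle$, where the only nonzero column of $Y$ is a column of $H$. The claim with $\nu=1$ and the variance bound in (5) give $\mathbb EZ^2\le Cm\|H\|_F^2$.

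For a given outcome $\omega$, choose $\Gamma$ with $\|\Gamma\|_F\le1$ and $Z(\omega)=\langle H\Gamma,V_f^B(\omega)\rangle$. Then

$$Z(\omega)-Z(\omega')\le\langle H\Gamma,\ V_f^B(\omega)-V_f^B(\omega')\rangle,\qquad\|H\Gamma\|_F\le\|H\|_{op}.$$

The claim with $\nu=s$ shows that $Z$ satisfies (4) with $\kappa^2=16s\|H\|_{op}^2$. Now apply (5). ∎

**Lemma 6.** *Let $\Phi_1,\ldots,\Phi_k$ be fixed bilinear maps from pairs of contrasts to a Euclidean space, with $\|\Phi_l(f',g')\|\le K\|f'\|\|g'\|$ for all contrasts $f',g'$. Fix $f,g\in\mathcal F$ and let $z_l=(f\circ\tau_l,\ g\circ\tau_l)$. With probability at least $1-e^{-4m}$,*

$$Z:=\Big\|\sum_{l=1}^k\{\Phi_l(z_l)-\mathbb E\Phi_l(z_l)\}\Big\|\le CKm\sqrt k .$$

*Proof.* By independence, $\mathbb EZ^2\le kK^2m^2$. For a given outcome $\tau=(\tau_1,\ldots,\tau_k)$, choose a unit vector $y$ whose inner product with the sum equals $Z(\tau)$. On the space of pairs of contrasts, the quadratic form

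$$Q_l(z)=\langle y,\Phi_l(z)\rangle+\tfrac K2\|z\|^2$$

lies between $0$ and $K\|z\|^2$. Hence $Q_l(z)=z^T\Gamma_lz$ for a positive semidefinite $2m\times2m$ matrix $\Gamma_l$ with $\|\Gamma_l\|_{op}\le K$. Since $\|z_l\|$ does not depend on $\tau_l$, convexity gives, for any other outcome $\tau'$,

$$Z(\tau)-Z(\tau')\le\sum_l\{Q_l(z_l)-Q_l(z_l')\}\le2\sum_l\langle\Gamma_lz_l,\ z_l-z'_l\rangle .$$

The two coordinates of $z_l-z_l'$ belonging to a component $x$ are at most 2 in absolute value, and they vanish if $\tau_l(x)=\tau'_l(x)$. Thus (4) holds with weights whose squares sum to at most $32\sum_l\|\Gamma_lz_l\|^2\le64K^2km$. Now apply (5). ∎

**Proof of Theorem 4.** (i) This follows from Theorem 2, since level permutations preserve pair balance.

(ii) A given component occupies a given position once in each $O_l$. In every column of $X$, these $k$ runs take one level from each of the $k$ level sets, as required.

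(iii) Two runs in the same square agree nowhere. Two runs in different squares are independent uniform orderings, so they agree in more than $\lambda$ positions with probability at most $1/(\lambda+1)!\le m^{-5}$. There are at most $m^4/2$ pairs of runs, so (iii) fails with probability at most $1/(2m)$.

(iv) The sum $\sum_{u\ne v}|R_{uv}(f,g)|$ is convex in each of $f$ and $g$. It therefore suffices to bound it on the set $\mathcal F_0$ of vertices of $\mathcal F$. Since $m$ is even, these are the contrasts with values $\pm1$, and $|\mathcal F_0|\le2^m$.

Fix $f,g\in\mathcal F_0$, and write $R=R(f,g)$ and $\theta=-\langle f,g\rangle/(m-1)$, so that $|\theta|\le2$. For any fixed Latin square $L'$, a uniform permutation $\tau$ and $u\ne v$,

$$\mathbb E\big\{(f\circ\tau)(L')^T(g\circ\tau)(L')\big\}_{uv}=\theta. \tag{6}$$

Let $\mathcal S$ be the set of ordered pairs $u\ne v$ in the same segment, and $\mathcal D$ the set of ordered pairs in different segments. Note that $|\mathcal S|\le ms$. Let $\|\cdot\|_{\mathcal D}$ be the Frobenius norm over the entries in $\mathcal D$. We make three estimates and count their failure probabilities at the end.

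*Pairs in the same segment.* Condition on $L_1,\ldots,L_k$. Apply Lemma 6 with $\Phi_l(f',g')$ equal to the restriction of $f'(L_l)^Tg'(L_l)$ to $\mathcal S$. Each entry is at most $\|f'\|\|g'\|$ in absolute value, so we may take $K=|\mathcal S|^{1/2}$. By (6) and the Cauchy–Schwarz inequality,

$$\sum_{(u,v)\in\mathcal S}|R_{uv}-k\theta|\le C|\mathcal S|\,m\sqrt k\le Cm^2p\sqrt k. \tag{7}$$

*The conditional mean.* Apply Lemma 6 with every $\Phi_l(f',g')$ equal to the restriction of $\{\mathbb Ef'(L)\}^T\{\mathbb Eg'(L)\}$ to $\mathcal D$. By Lemma 4 we may take $K=13p$. Different segments are independent, so on $\mathcal D$ this matrix equals $\mathbb E\{f'(L)^Tg'(L)\}$. By (6), every entry of $\mathbb E\Phi_l(z_l)$ is $\theta$. Subtracting $k\theta$ from each entry, we obtain

$$\|U_f^TU_g-k\theta\|_{\mathcal D}\le Cpm\sqrt k. \tag{8}$$

*The fluctuation.* Condition on $\tau_1,\ldots,\tau_k$. We use the standard net and decoupling arguments (Vershynin, 2018, Sections 4.4 and 6.1). The unit sphere of $\mathbb R^m$ has a $1/2$-net with at most $5^m$ points. For each $l$, apply Lemma 5 to the set of all segments, with $H$ a net point placed in the rows of $O_l$. This shows that the corresponding $m$ rows of $V_f$ have operator norm at most $C\sqrt{ms}$. Hence $\|V_f\|_{op}\le C\sqrt{kms}$. By Lemma 4, $U_f$ and $U_g$ have Frobenius norm at most $\sqrt{13kpm}$. Consequently, every matrix $H$ formed from a subset of the columns of $f(O)$, or of $U_g$, satisfies

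$$\|H\|_{op}\le C\sqrt{kpm},\qquad\|H\|_F\le m\sqrt k, \tag{9}$$

where the second bound holds because the entries lie in $[-1,1]$.

For a set $B$ of segments with complement $B'$, the $(B,B')$ submatrix of $R-U_f^TU_g$ is

$$\{f(O)^B\}^TV_g^{B'}+\{V_f^B\}^TU_g^{B'}.$$

The matrices $f(O)^B$ and $V_g^{B'}$ are independent, so Lemma 5 applies to the first term conditionally on $H=f(O)^B$. It applies to the transpose of the second term with $H=U_g^{B'}$. When both conclusions and (9) hold, the submatrix has Frobenius norm at most

$$C\big(\sqrt m\cdot m\sqrt k+\sqrt{ms}\cdot\sqrt{kpm}\big)\le Cm^{3/2}\sqrt k.$$

Each entry in $\mathcal D$ belongs to this submatrix for exactly one quarter of the $2^{p+1}$ sets $B$. Averaging the squared bound over $B$, and using $\sqrt m\le p$, gives

$$\|R-U_f^TU_g\|_{\mathcal D}\le Cpm\sqrt k. \tag{10}$$

*Conclusion.* To obtain (7)–(10) for all $f,g\in\mathcal F_0$, we have applied Lemmas 5 and 6 at most

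$$2\cdot4^m+k\,2^m5^m+2\cdot4^m2^{p+1}\le e^{3m}$$

times, where we used $k\le m$, $p+1\le m$ and $m\ge20$. Each application fails with probability at most $e^{-4m}$, so the total failure probability is at most $e^{-m}\le1/(2m)$.

When no application fails, (7), (8), (10) and the Cauchy–Schwarz inequality give

$$\sum_{u\ne v}|R_{uv}|\le2km^2+Cm^2p\sqrt k\le Cm^2p\sqrt k,$$

because $\sqrt k\le\sqrt m\le p$. Dividing by $nm(m-1)$, with $n=ksp$, yields $\Delta(O)\le C/(s\sqrt k)$. Lemma 1 then gives (iv). Thus (iii) and (iv) hold together with probability at least $1-1/m$. ∎

**Proof of Theorem 3.** Take $k=1$ in Theorem 4, and note that $\Delta(\tau_1(L_1))=\Delta(L_1)$. ∎
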